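# On the admissibility of least squares in the first stage of prognostic covariate adjustment in randomized controlled trials

Claude

*Autonomous unpublished manuscript*

## Abstract

Prognostic covariate adjustment (PROCOVA) learns a score from historical controls and uses it as a covariate in the analysis of a randomized trial. A standard first stage is least squares. Least squares is inadmissible for prediction with three or more covariates, but James–Stein shrinkage leaves the PROCOVA estimator unchanged, because the second stage refits the scale of the score. In this study, we ask whether any first stage gives a uniformly smaller variance for the treatment effect estimator, and we settle the question in the normal linear model. Let $S$ and $\tilde S$ be the sample covariance matrices of the covariates in the trial and in the historical data. Least squares is admissible if and only if $S\tilde S^{-1}$ has at most two distinct eigenvalues, whatever the number of covariates. With three or more distinct eigenvalues, we construct a first stage that is strictly better whenever the covariates are prognostic. These results hold in finite samples with unknown error variance. With many covariates, exact domination can be combined with asymptotically matching the best member of a large family of linear first stages, so the improvement can be of first order.

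## 1 Introduction

Adjusting for baseline predictors of the outcome reduces the variance of the estimated average treatment effect (ATE) in a randomized controlled trial (Tsiatis et al., 2008). Prognostic covariate adjustment (PROCOVA; Schuler et al., 2022) does this in two stages. A model fitted to historical controls combines the covariates into one score, and the trial is then analyzed by analysis of covariance (ANCOVA) on that score.

Seya and Taguri (2026) studied the uncertainty contributed by the first stage. They showed that it leaves the asymptotic variance of the ATE estimator unchanged, both for ordinary least squares (OLS) and for any $L_2$-consistent learner. For small historical samples they advise fitting the score by linear regression. Their theory does not distinguish between first stages that have the same limit. In finite samples, however, error in the score costs precision, which raises the question of whether OLS can be uniformly improved.

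For prediction, the answer is classical: shrinkage improves on OLS once there are three covariates (Stein, 1956; James and Stein, 1961; Copas, 1983). This answer does not carry over. Multiplying the score by a nonzero constant leaves the ANCOVA estimate of the ATE unchanged, so only the *direction* of the first-stage coefficient vector matters.

The closest earlier result on directions is due to Anderson et al. (1985). In a model with spherical errors, they proved that the best rotation-invariant estimator of a direction is admissible under squared sine loss. Our problem has this rotational symmetry only when the two samples have proportional covariance matrices. For a different criterion, simultaneous domination under all nondecreasing functions of squared error, Brown and Hwang (1989) showed that OLS is admissible under orthonormal designs and inadmissible under other designs of sufficiently large dimension. More recently, Shkolnik (2021) obtained asymptotic improvements in the direction of a principal component, and Kim et al. (2026) ordered spectral regression methods by prediction risk up to constant factors. To our knowledge, exact admissibility of the OLS direction has not been decided in the absence of rotational symmetry.

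We give a necessary and sufficient condition. The critical number is three, as in Stein's theorem, but it counts the distinct eigenvalues of one sample covariance matrix relative to the other (Theorem 1). The dominating first stage is explicit (Theorem 2). In high dimension, a first stage can dominate OLS exactly and still perform asymptotically as well as the best of many ridge regressions, principal component regressions and submodels (Theorem 3).

The article proceeds as follows. In Section 2, we express the variance of the ATE estimator through a risk function for the first stage. In Section 3, we state the three theorems. In Section 4, we discuss their implications and limitations. All proofs are in the Appendix.

## 2 PROCOVA and the risk of its first stage

Section 2.1 introduces the model. Section 2.2 derives the loss function that PROCOVA imposes on its first stage.

### 2.1 PROCOVA with a linear prognostic score

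The covariates take values in $\mathbb R^p$ and do not include a constant. The historical data and the trial data are independent and satisfy

$$
\tilde Y_i=\tilde\alpha+\theta^\top\tilde W_i+\tilde\varepsilon_i\quad(i\le\tilde n),\qquad
Y_i=\alpha+\tau A_i+\theta^\top W_i+\varepsilon_i\quad(i\le n). \tag{1}
$$

The errors $\tilde\varepsilon_i\sim N(0,\sigma^2)$ and $\varepsilon_i\sim N(0,\sigma_0^2)$ are independent of one another and of the covariates. The vector of assignments $A_i\in\{0,1\}$ is independent of all covariates and errors. All parameters are unknown, and $\tau$ is the ATE.

Let $S$ and $\tilde S$ be the sample covariance matrices of the $W_i$ and the $\tilde W_i$, with divisors $n-1$ and $m:=\tilde n-1$. We assume that both are nonsingular and that $\nu:=m-p\ge1$.

A *first stage* is a nonzero vector $\hat t\in\mathbb R^p$ computed from the historical data and $S$, possibly with independent randomization. It uses neither the outcomes nor the assignments of the trial. The usual choice is the OLS slope vector $\hat\theta$ from the historical data. The PROCOVA estimator $\hat\beta_A(\hat t)$ is the coefficient of $A_i$ in the OLS regression of $Y_i$ on $(1,A_i,\hat t^\top W_i)$.

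### 2.2 The risk of a first stage

Define the loss and the risk by

$$
L(\theta,t)=\theta^\top S\theta-\frac{(t^\top S\theta)^2}{t^\top St},\qquad
R(\hat t)=\mathbb E\bigl[L(\theta,\hat t)\mid S,\tilde W_1,\dots,\tilde W_{\tilde n}\bigr]. \tag{2}
$$

The loss is the part of the sample variance of the true score that the fitted score leaves unexplained. The risk is a function of $(\tilde\alpha,\theta,\sigma)$. The following lemma adapts a classical ANCOVA calculation (see Cox and McCullagh, 1982). It is proved in Appendix A.1.

**Lemma 1.** *Assume that the $W_i$ are i.i.d. normal with nonsingular covariance and that $n\ge\max(5,p+1)$. Condition on $S$, on the historical covariates and on an assignment with arm sizes $n_0,n_1\ge1$. For every first stage, $\hat\beta_A(\hat t)$ is unbiased for $\tau$, its classical $t$ statistic centered at $\tau$ has the $t_{n-3}$ distribution, and its variance is*

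$$
\frac{n(n-3)}{n_0n_1(n-4)}\left\{\sigma_0^2+\frac{n-1}{n-2}R(\hat t)\right\}.
$$

Comparing variances of ATE estimators is therefore the same as comparing risks. One first stage *dominates* another if its risk is no larger at every parameter value and smaller at some value. A first stage that is not dominated is *admissible*. The theorems below concern the risk (2) and make no assumption on the distribution of the covariates.

## 3 Admissibility of least squares

Section 3.1 characterizes the designs for which OLS is admissible. Section 3.2 constructs an improvement for all other designs. Section 3.3 shows that the improvement can be large.

### 3.1 Condition for least squares to be admissible

Let $c_1,\dots,c_p>0$ be the eigenvalues of $S\tilde S^{-1}$. They describe how the spread of the covariates differs between the two samples.

**Theorem 1.** *The OLS first stage $\hat\theta$ is admissible if and only if $c_1,\dots,c_p$ take at most two distinct values. In that case, any first stage whose risk never exceeds that of $\hat\theta$ is almost surely a scalar multiple of $\hat\theta$.*

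Sufficiency is proved in Appendix A.3, and necessity follows from Theorem 2.

The case of one eigenvalue follows from rotational symmetry, in the spirit of Anderson et al. (1985). For two eigenvalues, we find a continuous mixture of normal priors whose Bayes direction is exactly the OLS direction. Thus OLS is admissible in every dimension when $S$ differs from a multiple of $\tilde S$ by a matrix of rank one. For $p\ge3$, a generic difference of rank two makes it inadmissible.

Theorem 1 also shows that an improvement must use the covariates of the trial. A first stage that ignores $S$ and is no worse than OLS for every $S$ is, in particular, no worse at $S=\tilde S$. It must therefore be a multiple of $\hat\theta$.

### 3.2 A first stage that dominates least squares

Choose a nonsingular matrix $M$ with $M^\top\tilde SM=I$ and $M^\top SM=\operatorname{diag}(c_1,\dots,c_p)$, and put

$$
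y_i=\frac{m\,(M^{-1}\hat\theta)_i^2}{\sum_{j}(\tilde Y_j-\bar{\tilde Y})^2},\qquad i=1,\dots,p. \tag{3}
$$

The $y_i$ divide the coefficient of determination of the historical regression among the $p$ common principal axes. The following theorem is proved in Appendices A.4 and A.5.

**Theorem 2.** *Assume that $c_1,\dots,c_p$ take at least three distinct values. There are polynomials $F_1,\dots,F_p$, determined by $\tilde n$ and $c_1,\dots,c_p$ and positive on $\{y:y_i\ge0,\ \sum_iy_i\le1\}$, such that*

$$
\hat t_1=M\operatorname{diag}\Bigl(\sqrt{F_1(y)},\dots,\sqrt{F_p(y)}\Bigr)M^{-1}\hat\theta
$$

*satisfies $R(\hat t_1)<R(\hat\theta)$ for all $\theta\ne0$, $\tilde\alpha$ and $\sigma$.*

At $\theta=0$, every first stage has risk zero. The construction rests on the operator identity (9) below, which is divided by $(c_1-c_2)(c_2-c_3)(c_3-c_1)$. This is where three distinct eigenvalues are needed.

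With normal covariates, the eigenvalues are almost surely distinct. We therefore obtain a statement that does not condition on the covariates.

**Corollary 1.** *Under the assumptions of Lemma 1, let $p\ge3$. For every assignment with two nonempty arms, $\hat\beta_A(\hat t_1)$ is unbiased and has strictly smaller variance than $\hat\beta_A(\hat\theta)$ whenever $\theta\neq0$.*

Corollary 1 applies even when both samples come from the same population. The chance difference between $S$ and $\tilde S$ is enough.

### 3.3 Extension to many covariates

The gain guaranteed by the proof of Theorem 2 is very small. However, it is only polynomially small in $\tilde n$, while a cautious test for switching away from OLS errs with a probability smaller than any power of $\tilde n$. The small gain can therefore pay for the errors of such a test.

Let $\mathcal G$ be a nonempty set of nonzero $p\times p$ matrices, which may depend on $S$ and on the historical covariates. First stages of the form $G\hat\theta$ include ridge regression, principal component regression and OLS in a submodel. Write $c_{\max}=\max_ic_i$. The following theorem is proved in Appendix A.6.

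**Theorem 3.** *For every $\delta\in(0,1)$, there are constants $m_0$ and $K$ with the following property. Assume that*

1. *$m\ge m_0$, $p\le(1-\delta)m$ and $|\mathcal G|\le\exp(m^{1/10})$;*
2. *every $c_i$ is at least $\delta c_{\max}$, and some three of the $c_i$ are pairwise at least $\delta c_{\max}$ apart.*

*Then there is a randomized first stage $\hat t$ such that, for all $\theta\ne0$, $\tilde\alpha$ and $\sigma$,*

$$
R(\hat t)<R(\hat\theta)\qquad\text{and}\qquad
R(\hat t)\le\min_{G\in\mathcal G}R(G\hat\theta)+Km^{-1/8}\bigl(\theta^\top S\theta+c_{\max}\sigma^2\bigr).
$$

The first inequality has no remainder term. Under squared error loss, domination can be combined with adaptation by multiple shrinkage (George, 1986). Under the loss (2), Theorem 1 rules out any such combination when there are only two distinct eigenvalues.

As an example, let $m\to\infty$ under the conditions of Theorem 3, with $c_{\max}$ bounded, $\sum_ic_i/m\to1/2$ and $\theta^\top S\theta=\sigma^2=\sigma_0^2=1$. Then $\hat\theta^\top S\theta\to1$ and $\hat\theta^\top S\hat\theta\to3/2$ in probability, so $R(\hat\theta)\to1/3$. Let $\mathcal G$ contain the $p$ coordinate projections. If only one covariate is prognostic, one of these has risk zero, and hence $R(\hat t)\to0$. In the setting of Lemma 1, the variance of the ATE estimator then falls by 25% in the limit, and it increases at no parameter value.

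## 4 Conclusion

In this study, we judged the first stage of PROCOVA by the variance of the resulting ATE estimator. By this criterion, OLS can be uniformly improved exactly when the two sample covariance matrices have at least three distinct relative eigenvalues. The improvement uses only the pooled baseline covariance matrix of the trial, so it can be prespecified and computed before unblinding.

The results have three limitations. First, they assume model (1), in which the slopes are the same in the historical data and in both arms. Second, the admissibility statement in Theorem 1 is conditional on the covariance matrices. Third, the constants in Theorems 2 and 3 are far from optimized, and we have not evaluated these first stages numerically. How large a uniform improvement is possible at realistic sample sizes remains open.

## A Appendix: Proofs

### A.1 Proof of Lemma 1

Condition additionally on $\hat t=t$, and work in the $(n-1)$-dimensional space $\mathcal H$ of centered vectors. Let $a$, $\mathbf W$ and $\boldsymbol\varepsilon$ be the centered assignments, covariates and errors, so that $\|a\|^2=n_0n_1/n$. Let $P$ be the projection onto the orthogonal complement of $\mathbf Wt$ in $\mathcal H$, and put $e=P(\mathbf W\theta+\boldsymbol\varepsilon)$. Then

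$$
\hat\beta_A-\tau=\frac{(Pa)^\top e}{\|Pa\|^2},\qquad
\mathbb E\|e\|^2=(n-1)L(\theta,t)+(n-2)\sigma_0^2 .
$$

Given $S$, the law of $(\mathbf W,\boldsymbol\varepsilon)$ is invariant under orthogonal maps of $\mathcal H$. We may therefore replace $a$ by an independent vector that is uniform on the sphere of radius $\|a\|$. Given $(\mathbf W,\boldsymbol\varepsilon)$, we then have $Pa=\|a\|\sqrt b\,v$. Here $v$ is uniform on the unit sphere of the $(n-2)$-dimensional range of $P$, and $b\sim\mathrm{Beta}((n-2)/2,1/2)$ is independent of $v$.

Thus $\hat\beta_A-\tau=v^\top e/(\|a\|\sqrt b)$. The mean and variance follow from $\mathbb Ev=0$, $\mathbb E[vv^\top]=P/(n-2)$ and $\mathbb E[1/b]=(n-3)/(n-4)$, after averaging over $t$. The $t$ statistic equals $\sqrt{n-3}\,\varrho/\sqrt{1-\varrho^2}$ with $\varrho=v^\top e/\|e\|$, so it has the $t_{n-3}$ distribution. ∎

### A.2 Canonical form

Dividing $S$ by $c_{\max}$ only rescales the loss, so we assume $c_{\max}=1$ from now on. Put

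$$
C=\operatorname{diag}(c_1,\dots,c_p),\qquad Z=\sqrt m\,M^{-1}\hat\theta/\sigma,\qquad \mu=\sqrt m\,M^{-1}\theta/\sigma,
$$

and let $\sigma^2U$ be the historical residual sum of squares. Then $Z\sim N(\mu,I)$ and $U\sim\chi^2_\nu$ are independent. Write $x=C^{1/2}Z$ and $\vartheta=C^{1/2}\mu$.

Represent a first stage $t$ by the unit vector $u$ in the direction of $C^{1/2}M^{-1}t$. Then

$$
L(\theta,t)=\frac{\sigma^2}{m}\bigl\{\|\vartheta\|^2-(\vartheta^\top u)^2\bigr\}, \tag{4}
$$

and OLS is $u_0=x/\|x\|$. The gain of a rule $u$ over OLS is

$$
\Gamma(\mu,u)=\mathbb E_\mu\bigl[(\vartheta^\top u)^2-(\vartheta^\top u_0)^2\bigr].
$$

The rules constructed in A.5 and A.6 are invariant under $(Z,U)\mapsto(aZ,a^2U)$ for $a>0$. They can therefore be computed without knowing $\sigma$.

### A.3 Proof of Theorem 1

Necessity is Theorem 2. For sufficiency, let $u$ be a rule whose risk never exceeds that of $u_0$. Restrict attention to $\sigma=1$ and $\tilde\alpha=-\theta^\top\bar{\tilde W}$. In this submodel, the likelihood ratio of the full historical data with respect to $\mu=0$ is $\exp(\mu^\top Z-\|\mu\|^2/2)$.

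*The prior.* Suppose first that $C$ has exactly two eigenvalues $\gamma_1>\gamma_2$, with eigenprojections $P_1$ and $P_2$. For $s>0$, put

$$
V_s=\tfrac12e^{-2sC},\qquad \psi(s)=\bigl(e^{-2\gamma_2s}-e^{-2\gamma_1s}\bigr)^{1/2},
$$

and define the measure

$$
\Pi(d\mu)=e^{\|\mu\|^2/2}\int_0^\infty N(d\mu;0,V_s)\,\frac{ds}{\psi(s)} .
$$

The function $\psi$ is of order $s^{1/2}$ at zero and of order $e^{-\gamma_2s}$ at infinity. Hence

$$
\int\|\mu\|^2\,\Pi(d\mu)=\int_0^\infty\frac{\operatorname{tr}\{V_s(I-V_s)^{-1}\}}{\det(I-V_s)^{1/2}}\frac{ds}{\psi(s)}
\le 2^{p/2}p\int_0^\infty\frac{e^{-2\gamma_2s}}{\psi(s)}\,ds<\infty .
$$

Since $(\vartheta^\top u)^2\le\|\mu\|^2$, Fubini's theorem gives

$$
0\le\int\Gamma(\mu,u)\,\Pi(d\mu)=\mathbb E_0\bigl[u^\top Hu-u_0^\top Hu_0\bigr], \tag{5}
$$

where, with $f(s)=\exp(Z^\top V_sZ/2)$,

$$
H=\int\vartheta\vartheta^\top e^{\mu^\top Z-\|\mu\|^2/2}\,\Pi(d\mu)
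=\int_0^\infty f(s)\bigl(CV_s+V_sxx^\top V_s\bigr)\frac{ds}{\psi(s)} . \tag{6}
$$

*The vector $x$ is an eigenvector of $H$.* Since $f'(s)=-x^\top V_sx\,f(s)$, we have $Hx=\lambda_1P_1x+\lambda_2P_2x$ with

$$
\lambda_b=\frac12\int_0^\infty e^{-2\gamma_bs}\{\gamma_bf(s)-f'(s)\}\frac{ds}{\psi(s)} .
$$

Using $\psi\psi'=\gamma_1e^{-2\gamma_1s}-\gamma_2e^{-2\gamma_2s}$, we obtain

$$
\lambda_1-\lambda_2=\frac12\int_0^\infty(\psi'f+\psi f')\,ds=0,
$$

because $f$ is bounded and $\psi$ vanishes at both endpoints.

*Its eigenvalue is the largest and is simple.* Almost surely, $x_b:=P_bx\neq0$ for $b=1,2$. By (6),

$$
H=\sum_{b}\alpha_bP_b+\sum_{b,b'}\kappa_{bb'}\,x_bx_{b'}^\top
$$

with all $\alpha_b,\kappa_{bb'}>0$. The plane spanned by $x_1$ and $x_2$ is invariant under $H$. In the basis $x_b/\|x_b\|$, the restriction of $H$ has positive entries and the eigenvector $x$ has positive coordinates. By Perron's theorem, $x$ belongs to the strictly larger of the two eigenvalues of the restriction. That eigenvalue is at least each diagonal entry, so it exceeds $\alpha_1$ and $\alpha_2$. These are the only possible eigenvalues of $H$ on the orthogonal complement of the plane.

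If $C=I$, take $\Pi=N(0,I)$ instead. Then (5) holds with $H$ a positive multiple of $2I+xx^\top$, and again $x$ spans the top eigenspace.

In both cases, (5) forces $u=\pm u_0$ almost surely under $\mu=0$. All distributions of the historical outcomes in model (1) are mutually absolutely continuous. Hence $u=\pm u_0$ almost surely at every parameter value, and the two risks coincide. ∎

### A.4 Preparation for proof of Theorem 2

Put $T=\|Z\|^2+U$, so that (3) reads $y_i=Z_i^2/T$. Put $y_0=U/T=1-\sum_{i\ge1}y_i$. Unless stated otherwise, indices run from $1$ to $p$. On the open simplex, define

$$
w(y)=y_0^{\nu/2-1}\prod_iy_i^{-1/2},\qquad q(y)=\sum_ic_iy_i\le1 .
$$

For $N\in\{0,1,\dots\}^p$, write $|N|=\sum_iN_i$ and $y^N=\prod_iy_i^{N_i}$. Let $\mathbb E_N$ denote expectation under the Dirichlet density proportional to $y^Nw(y)$. The first lemma uses the Poisson mixture device familiar from James and Stein (1961).

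**Lemma 2.** *Let $u_i=\operatorname{sign}(Z_i)\sqrt{c_iy_i}\,g_i(y)$, where $g_i\ge0$ and $\sum_ic_iy_ig_i^2=1$. Let the $N_i$ be independent Poisson variables with means $\mu_i^2/2$, and put $a_i=2c_iN_i$ and $\ell=\sum_ia_i$. Then*

$$
\mathbb E_\mu(\vartheta^\top u)^2=\sum_{N\ne0}\frac{\mathbb P(N)}{m+2|N|-2}\,
\mathbb E_N\Bigl[\sum_ia_i(\ell-c_i)g_i^2-\sum_{i<j}a_ia_j(g_i-g_j)^2\Bigr]. \tag{7}
$$

*Proof.* Given $Z$, draw the $N_i$ independently with

$$
\mathbb P(N_i=k\mid Z)=\frac{(\mu_iZ_i)^{2k}}{(2k)!\cosh(\mu_iZ_i)} .
$$

The joint density of $(N_i,|Z_i|)$ is proportional to $e^{-z^2/2}(\mu_iz)^{2k}/(2k)!$. Thus $N_i$ has the stated Poisson law, and given $N$, the $Z_i^2$ are independent $\chi^2_{1+2N_i}$ variables. Given $N$, the vector $y$ therefore has the Dirichlet law above and is independent of $T\sim\chi^2_{m+2|N|}$.

Now condition on $(Z_1^2,\dots,Z_p^2,U)$. The signs of the $Z_i$ are independent. Both $\mu_iZ_i$ and $2N_i$ have conditional mean $\mu_iZ_i\tanh(\mu_iZ_i)$, and $2N_i(2N_i-1)$ has conditional mean $\mu_i^2Z_i^2$. Since $(\vartheta^\top u)^2=T^{-1}(\sum_ic_ig_i\mu_iZ_i)^2$, it follows that

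$$
\mathbb E_\mu(\vartheta^\top u)^2=\mathbb E\Bigl[T^{-1}\Bigl\{\Bigl(\sum_ia_ig_i\Bigr)^2-\sum_ic_ia_ig_i^2\Bigr\}\Bigr].
$$

Finally, use $(\sum_ia_ig_i)^2=\ell\sum_ia_ig_i^2-\sum_{i<j}a_ia_j(g_i-g_j)^2$ and $\mathbb E[T^{-1}\mid N]=1/(m+2|N|-2)$ for $N\neq0$. ∎

The first sum inside (7) can be expressed by differential operators. Let $\partial_i=\partial/\partial y_i$ and

$$
\mathcal L=2\sum_ic_iy_i\partial_i,\qquad \mathcal Q_i=\partial_i(\mathcal L-c_i),
$$

so that $\mathcal Q_iy^N=(\ell-c_i)N_iy^N/y_i$. From $\partial_i\mathcal L=(\mathcal L+2c_i)\partial_i$, we obtain

$$
\partial_j\mathcal Q_i=(\mathcal L+c_i+2c_j)\,\partial_i\partial_j . \tag{8}
$$

Fix $\delta>0$ such that every $c_i$ is at least $\delta$ and some three of the $c_i$, which we call *anchors*, are pairwise at least $\delta$ apart. For each $j$, at most one anchor lies at distance less than $\delta/2$ from $c_j$. We can therefore choose anchor indices $j'$ and $j''$ such that $c_j,c_{j'},c_{j''}$ are pairwise at least $\delta/2$ apart.

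The next lemma solves an underdetermined linear differential system by differentiation alone. For this general idea, see Gromov (1986, Section 2.3.8).

**Lemma 3.** *For each pair $(i,j)$, let $I_{ij}=\{i,j,j',j''\}$. There are operators $\mathcal P^{ij}_k$, $k\in I_{ij}$, such that*

$$
\partial_j\mathcal Q_i=\sum_{k\in I_{ij}}\mathcal P_k^{ij}\mathcal Q_k,\qquad \sum_{k\in I_{ij}}\mathcal P^{ij}_k=0 .
$$

*Each $\mathcal P_k^{ij}$ is a linear combination of the operators $\mathcal L^e\partial_l$ with $0\le e\le3$ and $l\in I_{ij}$. Its coefficients are bounded by an absolute constant times $\delta^{-3}$.*

*Proof.* Relabel $j,j',j''$ as $1,2,3$. Put $\Lambda=\mathcal L+c_1+c_2+c_3$, $d_1=c_2-c_3$, $d_2=c_3-c_1$ and $d_3=c_1-c_2$. By (8),

$$
\begin{aligned}
\mathcal R_1:=\partial_1(\mathcal Q_2-\mathcal Q_3)&=(\Lambda-d_2)\partial_1\partial_2-(\Lambda+d_3)\partial_1\partial_3,\\
\mathcal R_2:=\partial_2(\mathcal Q_3-\mathcal Q_1)&=(\Lambda-d_3)\partial_2\partial_3-(\Lambda+d_1)\partial_1\partial_2,\\
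\mathcal R_3:=\partial_3(\mathcal Q_1-\mathcal Q_2)&=(\Lambda-d_1)\partial_1\partial_3-(\Lambda+d_2)\partial_2\partial_3 .
\end{aligned}
$$

Consequently,

$$
(\Lambda-d_1)(\Lambda-d_3)\mathcal R_1+(\Lambda+d_2)(\Lambda+d_3)\mathcal R_2+(\Lambda^2-d_3^2)\mathcal R_3=-2d_1d_2d_3\,\partial_1\partial_2 . \tag{9}
$$

Indeed, the terms in $\partial_1\partial_3$ and $\partial_2\partial_3$ cancel. The coefficient of $\partial_1\partial_2$ is $\prod_k(\Lambda-d_k)-\prod_k(\Lambda+d_k)$, which equals $-2d_1d_2d_3$ because $d_1+d_2+d_3=0$.

By (8) again,

$$
\partial_1\mathcal Q_i=\partial_1(\mathcal Q_i-\mathcal Q_2)+(\mathcal L+c_2+2c_1)\partial_1\partial_2 .
$$

Substituting (9) writes the right-hand side as a combination of terms $\mathcal L^e\partial_l(\mathcal Q_k-\mathcal Q_{k'})$ with $e\le3$ and $k,k',l\in I_{ij}$. Collect the coefficient of each $\mathcal Q_k$. The bound follows from $|d_1d_2d_3|\ge\delta^3/8$ and $c_{\max}=1$. ∎

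### A.5 Proof of Theorem 2 and Corollary 1

*Construction.* Set $\mathcal P_k^{ij}=0$ for $k\notin I_{ij}$. Let $*$ denote the formal adjoint with respect to Lebesgue measure, so that $\partial_l^*=-\partial_l$ and $\mathcal L^*=-\mathcal L-2\sum_lc_l$. Define

$$
\varphi_{ij}=y_0^{14}(y_iy_jy_{j'}y_{j''})^2,\qquad
h_k=\frac1{c_ky_kw}\sum_{i,j}(\mathcal P_k^{ij})^*(w\varphi_{ij}). \tag{10}
$$

Lemma 3 gives $\sum_kc_ky_kh_k=0$.

We next bound $h_k$. Write $B=w\,(y_iy_jy_{j'}y_{j''})^2=y_0^{\nu/2-1}\prod_ly_l^{e_l}$. For any polynomial $f$ in $y_1,\dots,y_p$,

$$
\begin{aligned}
\mathcal L^*(By_0^Jf)&=By_0^{J-1}\Bigl\{(\nu-2+2J)qf-y_0\mathcal Lf-2y_0f\sum_lc_l(e_l+1)\Bigr\},\\
\partial_l(By_0^Jf)&=By_0^{J-1}y_l^{-1}\bigl\{e_ly_0f+y_0y_l\partial_lf-(\nu/2-1+J)y_lf\bigr\}.
\end{aligned} \tag{11}
$$

Each term of (10) starts from $J=14$ and $f=1$. It uses the first formula at most three times and then the second formula once. Each step raises the degree of $f$ by at most one and multiplies the sum of its absolute coefficients by at most an absolute constant times $m^2$. Moreover, $y_ky_l$ divides $(y_iy_jy_{j'}y_{j''})^2$ for $k,l\in I_{ij}$. Hence $h_k$ is a polynomial, and on the simplex

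$$
|h_k|\le h_*\,y_0^{10},\qquad h_*=K_1m^{10}\delta^{-4},
$$

for an absolute constant $K_1\ge1$.

Write $(a)_k=a(a+1)\cdots(a+k-1)$, and set

$$
\epsilon=\frac{2^{-22}\delta}{h_*^2\,(\nu/2)_{20}},\qquad g_k^2=\frac1q+\epsilon h_k .
$$

Since $\epsilon h_*\le1/2$ and $q\le1$, we have $g_k^2\ge1/2$. Also $\sum_kc_ky_kg_k^2=1$. Let $u_1$ be the rule of Lemma 2 with these $g_k$. It corresponds to $\hat t_1$ with $F_k=1+\epsilon qh_k\ge1/2$.

*The gain for fixed $N$.* OLS corresponds to $g_k^2=1/q$. Passing from $u_0$ to $u_1$ therefore changes the inner expectation in (7) by

$$
D_N=\epsilon\,\mathbb E_N\sum_ka_k(\ell-c_k)h_k-\mathbb E_N\sum_{i<j}a_ia_j(g_i-g_j)^2 . \tag{12}
$$

By (10), integration by parts and Lemma 3,

$$
\int\sum_ka_k(\ell-c_k)h_k\,y^Nw\,dy
=2\sum_k\int c_ky_kh_kw\;\mathcal Q_ky^N\,dy
=2\sum_{i,j}\int w\varphi_{ij}\;\partial_j\mathcal Q_iy^N\,dy .
$$

By (11), all integrands are integrable and no boundary terms arise. At $y_0=0$, a positive power of $y_0$ remains at every step. At $y_l=0$, the boundary term from $y_l\partial_l$ has a factor $y_l^{1/2}$, and that from $\partial_l$ with $l\in I_{ij}$ has a factor $y_l^{3/2}$.

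The first term of (12) is thus

$$
2\epsilon\sum_{i,j}(\ell-c_i)\,N_i\,(N_j-\mathbb I\{i=j\})\;\mathbb E_N\Bigl[\frac{\varphi_{ij}}{y_iy_j}\Bigr].
$$

Every summand is nonnegative, and $\ell-c_i\ge\delta$ when $N_i\ge1$. The function $\varphi_{ij}/(y_iy_j)$ is a monomial of degree 20 in $y_0,\dots,y_p$. The Dirichlet parameters are at least $1/2$ and sum to $m/2+|N|$, so this monomial has expectation at least $2^{-20}/(m/2+|N|)_{20}$. The factors $N_i(N_j-\mathbb I\{i=j\})$ sum to $|N|(|N|-1)$.

For the second term of (12), we have

$$
\sum_{i<j}a_ia_j\le2|N|(|N|-1),\qquad
(g_i-g_j)^2=\frac{\epsilon^2(h_i-h_j)^2}{(g_i+g_j)^2}\le2\epsilon^2h_*^2y_0^{20},
$$

and $\mathbb E_Ny_0^{20}=(\nu/2)_{20}/(m/2+|N|)_{20}$. Combining these bounds,

$$
D_N\ge\frac{|N|(|N|-1)}{(m/2+|N|)_{20}}\Bigl\{2^{-19}\epsilon\delta-4\epsilon^2h_*^2(\nu/2)_{20}\Bigr\}
=2^{-20}\epsilon\delta\,\frac{|N|(|N|-1)}{(m/2+|N|)_{20}} .
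$$

*Averaging over $N$.* The variable $|N|$ is Poisson with mean $\lambda=\|\mu\|^2/2$, so $\mathbb E[|N|(|N|-1)f(|N|)]=\lambda^2\,\mathbb Ef(|N|+2)$ for nonnegative $f$. Also $(m+2|N|-2)(m/2+|N|)_{20}\le(m+2|N|+19)^{21}$. Lemma 2 and Jensen's inequality now give

$$
\Gamma(\mu,u_1)\ge\frac{2^{-22}\epsilon\delta\,\|\mu\|^4}{(m+23+\|\mu\|^2)^{21}}
\ge\Bigl(\frac\delta m\Bigr)^{K_2}\frac{\|\mu\|^4}{(1+\|\mu\|^2)^{21}} \tag{13}
$$

for an absolute constant $K_2$, where we used $m\ge4$ to absorb constants. This is positive for $\mu\ne0$, which proves Theorem 2.

*Proof of Corollary 1.* The matrix $S$ has a Wishart density. The discriminant of the characteristic polynomial of $S\tilde S^{-1}$ is a nonzero polynomial in $S$, so the $c_i$ are almost surely distinct. Order them, take the first three as anchors, take the largest permissible $\delta$, and make all remaining choices by smallest index. The rule $\hat t_1$ is then a measurable function of the data. Apply Lemma 1 and Theorem 2, and average over $S$ and the historical covariates. The averages are finite because every risk is at most $\theta^\top S\theta$. ∎

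### A.6 Proof of Theorem 3

In this proof, $K$ denotes constants that depend only on $\delta$, and $m$ is large in terms of $\delta$. Replace each $G$ by $C^{1/2}M^{-1}GMC^{-1/2}$, so that the corresponding rule is $u_G=Gx/\|Gx\|$. Put

$$
b_G=\vartheta^\top u_G,\qquad \xi=x-\vartheta\sim N(0,C),\qquad \hat\sigma^2=U/\nu,\qquad r=m^{1/8},\qquad\zeta=\exp(-m^{1/10}).
$$

*Step 1: simultaneous confidence bounds.* Let $\mathcal F$ be the event that $|\hat\sigma^2-1|\le r/\sqrt m$ and that, for all $G\in\mathcal G\cup\{I\}$,

$$
|\xi^\top G\vartheta|\le r\|G\vartheta\|,\qquad \|G\xi\|\le r\|G\|_F,\qquad |\xi^\top G\xi-\operatorname{tr}(GC)|\le r\|G\|_F .
$$

We use the following consequence of the Hanson–Wright inequality (Rudelson and Vershynin, 2013). There is an absolute $c>0$ such that, for a standard normal vector $g$, any square matrix $B$ and any $s\ge1$,

$$
\mathbb P\bigl(|g^\top Bg-\operatorname{tr}B|>s\|B\|_F\bigr)\le2e^{-cs}.
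$$

Together with the normal tail bound, $C\preceq I$ and $\nu\ge\delta m$, this shows that each condition fails with probability at most $2e^{-r/K}$. A union bound gives $\mathbb P_\mu(\mathcal F^c)\le\zeta$ for all $\mu$. On $\mathcal F$, we also have $3/4\le\hat\sigma^2\le5/4$.

Using the covariance correction of Mallows (1973), define

$$
\hat b_G=\frac{x^\top Gx-\hat\sigma^2\operatorname{tr}(GC)}{\|Gx\|},\qquad
\hat e_G=2r\hat\sigma+\frac{4r^2\hat\sigma^2\|G\|_F}{\|Gx\|}.
$$

Then

$$
\|Gx\|(\hat b_G-b_G)=\xi^\top G\vartheta+\{\xi^\top G\xi-\operatorname{tr}(GC)\}+(1-\hat\sigma^2)\operatorname{tr}(GC).
$$

On $\mathcal F$, we have $\|G\vartheta\|\le\|Gx\|+r\|G\|_F$. Since $|\operatorname{tr}(GC)|\le\sqrt m\,\|G\|_F$, the right-hand side is at most $r\|Gx\|+3r^2\|G\|_F$ in absolute value. Hence

$$
|\hat b_G-b_G|\le\hat e_G\quad\text{on }\mathcal F,\text{ for all }G\in\mathcal G\cup\{I\}. \tag{14}
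$$

*Step 2: a switching rule.* Let $\hat G$ maximize $|\hat b_G|-\hat e_G$ over $\mathcal G$, with ties broken in a fixed order. Put

$$
\mathcal B=\{y_0\ge1/m\},\qquad
\mathcal E=\mathcal B\cap\bigl\{|\hat b_{\hat G}|-\hat e_{\hat G}>|\hat b_I|+\hat e_I\bigr\}.
$$

Let $u_2=u_{\hat G}$ on $\mathcal E$ and $u_2=u_0$ otherwise. By (14), $|\vartheta^\top u_2|>|\vartheta^\top u_0|$ on $\mathcal E\cap\mathcal F$. This is impossible when $\mu=0$, so $\mathbb P_0(\mathcal E)\le\zeta$.

Suppose that $\|\vartheta\|^2\le m^{9/8}$. Markov's inequality gives

$$
\mathbb P_\mu(\mathcal B^c)\le\zeta+\mathbb P_\mu(T>3m\nu/4)\le\zeta+\frac{4(m+\|\mu\|^2)}{3m\nu}\le Km^{-7/8}. \tag{15}
$$

For any nonzero $G$, the eigenvalues $\lambda_i$ of $GCG^\top$ sum to at least $\delta\|G\|_F^2$. Thus

$$
\mathbb P_\mu\Bigl(\|Gx\|\le\frac{\|G\|_F}{r}\Bigr)
\le e\,\mathbb E_\mu e^{-r^2\|Gx\|^2/\|G\|_F^2}
\le e\prod_i\Bigl(1+\frac{2r^2\lambda_i}{\|G\|_F^2}\Bigr)^{-1/2}\le\frac{2}{r\sqrt\delta}.
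$$

Fix $G\in\mathcal G$. With probability at least $1-K/r$, both $\mathcal F$ and $\mathcal B$ occur and $\hat e_G,\hat e_I\le8r^3$. On this event, whether or not the rule switches, (14) gives

$$
|\vartheta^\top u_2|\ge|b_G|-2\hat e_G-2\hat e_I\ge|b_G|-32r^3 .
$$

Therefore, for $\|\vartheta\|^2\le m^{9/8}$,

$$
\mathbb E_\mu\bigl[b_G^2-(\vartheta^\top u_2)^2\bigr]\le64r^3\|\vartheta\|+K\|\vartheta\|^2/r\le Km^{-1/8}(m+\|\vartheta\|^2). \tag{16}
$$

*Step 3: correction near $\mu=0$.* The gain in (13) is of order $\|\mu\|^4$ near zero, so we must remove the quadratic term of $\Gamma(\mu,u_2)$. Put

$$
\Omega_0=\mathbb E_0[u_0u_0^\top],\qquad \Delta=\mathbb E_0[u_2u_2^\top]-\Omega_0,\qquad \omega=\sqrt\zeta .
$$

The matrix $\Omega_0$ is diagonal with entries at least $\delta/p$. The matrix $\Delta$ has trace zero and operator norm at most $\zeta$. By (15), $\mathbb P_0(\mathcal B)\ge1/2$. For large $m$, the matrix

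$$
\Omega=\Omega_0-\frac{1-\omega}{\omega\,\mathbb P_0(\mathcal B)}\,\Delta
$$

is therefore positive definite with trace one. Independently of the data, draw $v$ from an orthonormal eigenbasis of $\Omega$, with probabilities equal to the eigenvalues. Then $\mathbb E[vv^\top]=\Omega$.

Define $u_3$ as follows. With probability $1-\omega$, use $u_2$. With probability $\omega$, use $v$ on $\mathcal B$ and $u_0$ off $\mathcal B$. Put

$$
\Xi=\mathbb E[u_3u_3^\top\mid Z,U]-u_0u_0^\top .
$$

Under $\mu=0$, the direction $u_0$ is independent of $y_0$, and so

$$
\mathbb E_0\Xi=(1-\omega)\Delta+\omega\,\mathbb P_0(\mathcal B)(\Omega-\Omega_0)=0 .
$$

Moreover, $\Xi$ is an even function of $Z$. It follows that

$$
\Gamma(\mu,u_3)=e^{-\|\mu\|^2/2}\,\mathbb E_0\bigl[\vartheta^\top\Xi\vartheta\,\{\cosh(\mu^\top Z)-1\}\bigr].
$$

Since $\|\Xi\|_{\mathrm{op}}\le\mathbb I_{\mathcal E}+\omega$, we have $\mathbb E_0\|\Xi\|_{\mathrm{op}}^2\le4\zeta$. Also $\cosh(sz)-1\le s^2(\cosh z-1)$ for $0\le s\le1$. The Cauchy–Schwarz inequality then gives

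$$
|\Gamma(\mu,u_3)|\le K\sqrt\zeta\,\|\mu\|^4\qquad\text{for }\|\mu\|\le1 .
$$

Now let $\|\mu\|>1$. The rule $u_2$ can be worse than $u_0$ only on $\mathcal F^c\cap\mathcal B$. Hence

$$
\Gamma(\mu,u_3)\ge-\|\mu\|^2\bigl\{\mathbb P_\mu(\mathcal F^c\cap\mathcal B)+\omega\,\mathbb P_\mu(\mathcal B)\bigr\}
\ge-2\|\mu\|^2\sqrt{\zeta\,\mathbb P_\mu(\mathcal B)} .
$$

The mixture representation in A.4 and the Poisson bound $\mathbb E[1/(|N|+1)_k]\le(2/\|\mu\|^2)^k$ give

$$
\mathbb P_\mu(\mathcal B)\le m^{42}\,\mathbb E_\mu y_0^{42}
=m^{42}\,\mathbb E\frac{(\nu/2)_{42}}{(m/2+|N|)_{42}}\le Km^{84}\|\mu\|^{-84}.
$$

Combining the two ranges of $\mu$, we obtain

$$
\Gamma(\mu,u_3)\ge-Km^{42}\sqrt\zeta\,\frac{\|\mu\|^4}{(1+\|\mu\|^2)^{21}}\qquad\text{for all }\mu. \tag{17}
$$

*Step 4: the final rule.* Let $u$ equal $u_1$ with probability $1/m$ and $u_3$ otherwise, and let $\hat t$ be the corresponding first stage. By (13) and (17),

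$$
\Gamma(\mu,u)\ge\Bigl\{\frac1m\Bigl(\frac\delta m\Bigr)^{K_2}-Km^{42}\sqrt\zeta\Bigr\}\frac{\|\mu\|^4}{(1+\|\mu\|^2)^{21}} .
$$

The term in braces is positive for large $m$. This proves the first inequality of the theorem.

By (4), the second inequality is equivalent to

$$
\mathbb E_\mu\bigl[b_G^2-(\vartheta^\top u)^2\bigr]\le Km^{-1/8}(m+\|\vartheta\|^2)\qquad\text{for all }G\in\mathcal G. \tag{18}
$$

The rule $u$ differs from $u_2$ with probability at most $1/m+\omega$. For $\|\vartheta\|^2\le m^{9/8}$, (18) therefore follows from (16).

For $\|\vartheta\|^2>m^{9/8}$, use $b_G^2\le\|\vartheta\|^2$ and $\Gamma(\mu,u)\ge0$. The left-hand side of (18) is then at most $\mathbb E_\mu[\|\vartheta\|^2-(\vartheta^\top u_0)^2]$. This is the expected squared distance from $\vartheta$ to the line through $x$, which is at most $\mathbb E\|\xi\|^2\le m\le m^{-1/8}\|\vartheta\|^2$. ∎
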